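\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Regret and Violation Bounds for Constrained Efficient Global Optimization from Bessel's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \textsf{CONFIG}, the optimistic algorithm of Xu, Jiang, Svetozarevic and Jones for minimizing a black-box function under black-box constraints. We give a short, self-contained proof of its cumulative regret and violation bounds, with the original confidence widths and constants. Each query is lifted to a vector with one extra coordinate for its noise, and these vectors are orthogonalized. The normalized prediction error is then the last term of Bessel's inequality, and the remaining terms are controlled by a scalar likelihood ratio. The proof needs no covariance operator, no formula for updating an inverse, no vector-valued martingale, and no separation of bias from noise. It covers every bounded kernel and makes explicit a normalization on which the original constants depend.
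\end{abstract}

\section{Introduction}

Tuning a controller or a learning system often means minimizing an unknown function subject to unknown constraints, using few noisy evaluations. The \textsf{CONFIG} algorithm of Xu et al.~\cite{xu} does this by replacing every function with a Gaussian process lower confidence bound. Their main theorem \cite[Thm.~4.3]{xu} bounds the cumulative regret and each cumulative violation by $\mathcal{O}(\gamma_T\sqrt{T})$, where $\gamma_T$ is the maximum information gain. Their argument is brief because it imports two results of Chowdhury and Gopalan~\cite{cg}: a confidence bound for adaptively chosen queries, and a bound on the sum of posterior standard deviations. Most of the difficulty lies in the first. We sort its known proofs into two groups.

The first group works with the self-normalized quantity $Q_t=\ip{S_t}{V_t^{-1}S_t}$, where
\[
\phi_x=k(x,\cdot),\qquad S_t=\sum_{s\le t}\xi_s\phi_{x_s},\qquad V_t=\lambda I+\sum_{s\le t}\phi_{x_s}\otimes\phi_{x_s},
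\]
and $\xi_s$ is the noise at the query $x_s$. In finite dimension, $Q_t$ is bounded by the method of mixtures~\cite{aps}. The bound extends to kernels through Gaussian measures on Hilbert space~\cite{ay}, a double mixture~\cite{cg}, or truncation and a limit~\cite{wwr}. The shortest proof we know is that of Maran and Szepesv\'ari \cite[Lem.~C.2]{ms}. They compute the increments of $Q_t$ and of the log-determinant by rank-one updates, and then integrate over one scalar Gaussian per step. A bound on $Q_t$ must still be converted into a confidence bound. For this, one rewrites the posterior mean and variance in terms of $V_t^{-1}$, splits the error into bias and noise, and estimates both parts.

The second group starts from likelihood ratios or mixtures over function values \cite{nr,emk,fr,kkmm}. Closest to us are Flynn and Reeb~\cite{fr}. They mix over a consistent family of $t$-dimensional Gaussians, obtain a confidence set in function space, and derive pointwise bounds from it by Lagrangian duality. Tab.~\ref{tab:comparison} compares these routes.

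\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.2}
\caption{Ingredients of proofs of the confidence bound. All of them also use a maximal inequality or a stopping argument for a nonnegative supermartingale.}
\label{tab:comparison}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
\textbf{Works}&\textbf{Gaussian averaging}&\textbf{Remaining steps}\\\hline
\cite{cg}, used in \cite{xu}&process and sequence&change of measure; conversion from $Q_t$\\\hline
Whitehouse et al.~\cite{wwr}&multivariate&truncation and limit; conversion from $Q_t$\\\hline
Flynn, Reeb~\cite{fr}&multivariate&confidence set in function space; duality\\\hline
Maran, Szepesv\'ari~\cite{ms}&scalar&rank-one updates; conversion from $Q_t$\\\hline
This paper&scalar&one orthogonalization\\\hline
\end{tabular}
\end{table}

\textbf{Our contributions.} We prove the main theorem of~\cite{xu} directly from the formulas that define the algorithm. One Gram--Schmidt orthogonalization replaces four steps of the shortest route above: the passage from kernel matrices to operators, the rank-one inverse update, the determinant update, and the bias--noise split. It also gives the identity that bounds the sum of standard deviations. The only named results we use are the inequalities of Bessel, Cauchy--Schwarz and Ville. The constants in~\cite{xu} rely on the normalization $k(x,x)\le1$, which is assumed in~\cite{cg} but not restated in~\cite{xu}. We obtain them whenever $k(x,x)\le2$, give a bound for all bounded kernels, and show that some normalization is necessary for those constants.

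Our contribution is the shorter route, and its ingredients have precedents. The scalar averaging is that of~\cite{ms}, phrased here as a convolution of densities. The supermartingale and the radius it produces are those of~\cite{fr}. Orthogonalizing observations is the innovations method~\cite{kailath}, and treating noise as part of an enlarged kernel space is a familiar device \cite{khss,lahr}. Our deterministic inequality could also be assembled from the interpolation bound of Golomb and Weinberger~\cite{gw} and the ridge regression identity of Zhdanov and Kalnishkan~\cite{zk}. A related error norm is followed step by step in~\cite{skks}, where the information gain identity and the summation of variances also appear. The optimism step is that of~\cite{xu}.

\section{Notation and Preliminaries}

We keep the setting of~\cite{xu}. This section contains only assumptions and definitions.

\subsection{Problem statement}

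With $[N]=\{1,\dots,N\}$, the problem is
\begin{equation}\label{eq:problem}
\min_{x\in\X}f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i\in[N].
\end{equation}
We write $g_0=f$, so that all $N+1$ functions can be treated together.

\begin{assumption}\label{as:compact}
The domain $\X$ is a compact subset of $\mathbb{R}^d$.
\end{assumption}

\begin{assumption}\label{as:norm}
For $0\le i\le N$, the function $g_i$ has norm at most $B_i$ in the reproducing kernel Hilbert space of a positive semidefinite kernel $k_i$.
\end{assumption}

\begin{assumption}\label{as:feasible}
Prob.~\eqref{eq:problem} has a feasible minimizer $x^*$. Its value is denoted by $f^*$.
\end{assumption}

A query at $x_t$ returns $y_{i,t}=g_i(x_t)+\xi_{i,t}$ for $0\le i\le N$. The noise variables are i.i.d.\ and $\sigma$-sub-Gaussian with $\sigma>0$, meaning that $\E e^{z\xi_{i,t}}\le e^{\sigma^2z^2/2}$ for all real $z$. Let $\mathcal{F}_t$ be the history after step $t$. The point $x_t$ is $\mathcal{F}_{t-1}$-measurable, and $\xi_{i,t}$ is independent of $\mathcal{F}_{t-1}$.

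\subsection{Gaussian process surrogates}

Fix $\lambda>0$. Put $K_{i,t}=(k_i(x_r,x_s))_{r,s\le t}$, and let $k_i(x_{1:t},x)$ and $y_{i,1:t}$ be the columns with entries $k_i(x_s,x)$ and $y_{i,s}$. The posterior mean and variance are
\begin{equation}\label{eq:posterior}
\begin{aligned}
\mu_{i,t}(x)&=k_i(x_{1:t},x)^\top(K_{i,t}+\lambda I)^{-1}y_{i,1:t},\\
\sigma_{i,t}^2(x)&=k_i(x,x)-k_i(x_{1:t},x)^\top(K_{i,t}+\lambda I)^{-1}k_i(x_{1:t},x),
\end{aligned}
\end{equation}
with $\mu_{i,0}=0$ and $\sigma_{i,0}^2(x)=k_i(x,x)$. The maximum information gain is
\[
\gamma_{i,t}=\sup_{x_1,\dots,x_t\in\X}\tfrac12\ln\det(I+\lambda^{-1}K_{i,t}),\qquad\gamma_{i,0}=0.
\]
Points may repeat in this supremum. The analysis in~\cite{xu} needs the same reading, since the algorithm may repeat a query. We set $\kappa_i=\sup_{x\in\X}k_i(x,x)$. The widths below presuppose that $\gamma_{i,1}=\frac12\ln(1+\kappa_i/\lambda)$ is finite, so $\kappa_i$ is finite too.

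\begin{definition}
For $\delta\in(0,1)$, let $L=\ln((N+1)/\delta)$. The widths and lower confidence bounds are
\[
\beta_{i,t}=B_i+\sigma\sqrt{2(\gamma_{i,t-1}+1+L)},\qquad l_{i,t}(x)=\mu_{i,t-1}(x)-\beta_{i,t}\sigma_{i,t-1}(x).
\]
\end{definition}

\subsection{Performance metric}

\begin{definition}
With $[a]^+=\max\{a,0\}$, the cumulative regret, positive regret and violations are
\[
R_T=\sum_{t=1}^T(f(x_t)-f^*),\qquad R_T^+=\sum_{t=1}^T[f(x_t)-f^*]^+,\qquad\mathcal{V}_{i,T}=\sum_{t=1}^T[g_i(x_t)]^+.
\]
\end{definition}

\section{Algorithm}

Alg.~\ref{alg:config} recalls the method of~\cite{xu}, where $\lambda=1+2/T$. As is implicit there, we take the kernels to be measurable, and the minimizer in line~3 to exist and be chosen measurably whenever that auxiliary problem is feasible.

\begin{algorithm}[htbp]
\caption{\textsf{CONFIG} (Xu et al.~\cite{xu})}
\label{alg:config}
\begin{algorithmic}[1]
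\FOR{$t=1,\dots,T$}
\STATE If $\min_{x\in\X}l_{i,t}(x)>0$ for some $i\in[N]$, declare infeasibility.
\STATE Let $x_t$ minimize $l_{0,t}$ over $\{x\in\X:l_{i,t}(x)\le0\text{ for all }i\in[N]\}$.
\STATE Observe $y_{0,t},\dots,y_{N,t}$ and recompute \eqref{eq:posterior}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

If a run declares infeasibility or meets an infeasible auxiliary problem, we complete it by querying a fixed point of $\X$. This only ensures that $x_1,\dots,x_T$ are always defined.

\section{Analysis}

We state two lemmas and then the theorem, and prove them in the appendices. The lemmas concern one function $g=g_i$, so we drop the index $i$ and write $\Hil$ for its Hilbert space. Define
\[
a_s=\mu_{s-1}(x_s)-g(x_s),\qquad\rho_s=\frac{\sigma_{s-1}^2(x_s)}{\lambda},\qquad D_t=\sum_{s=1}^t\left(\xi_s^2-\frac{(\xi_s-a_s)^2}{1+\rho_s}\right).
\]
The first lemma is deterministic. It says that the single number $D_t$ controls the error at every point.

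\begin{lemma}\label{lem:bessel}
For any queries and noise values, any $t\ge0$ and any $x\in\X$,
\begin{align}
(g(x)-\mu_t(x))^2&\le\left(\|g\|^2+D_t/\lambda\right)\sigma_t^2(x),\label{eq:error}\\
\sum_{s=1}^t\ln(1+\rho_s)&=\ln\det(I+\lambda^{-1}K_t)\le2\gamma_t.\label{eq:det}
\end{align}
\end{lemma}

The second lemma bounds $D_t$ by recognizing it as part of a log-likelihood ratio.

\begin{lemma}\label{lem:ratio}
With probability at least $1-e^{-L}$, for all $0\le t\le T$,
\[
D_t\le\sigma^2\sum_{s=1}^t\ln(1+\rho_s)+2\sigma^2L.
\]
\end{lemma}

Together they give the main theorem, in which \eqref{eq:original} is the conclusion of \cite[Thm.~4.3]{xu}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:compact}--\ref{as:feasible} hold and $\lambda\ge1$. With probability at least $1-\delta$, Alg.~\ref{alg:config} never declares infeasibility, every auxiliary problem is feasible, and for all $i\in[N]$,
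\begin{equation}\label{eq:general}
R_T\le R_T^+\le2\beta_{0,T}\sqrt{(2\lambda+\kappa_0)T\gamma_{0,T}},\qquad
\mathcal{V}_{i,T}\le2\beta_{i,T}\sqrt{(2\lambda+\kappa_i)T\gamma_{i,T}}.
\end{equation}
For $\lambda=1+2/T$, these bounds are $\mathcal{O}(\gamma_{0,T}\sqrt T)$ and $\mathcal{O}(\gamma_{i,T}\sqrt T)$. If also $\kappa_0,\dots,\kappa_N\le2$, they imply
\begin{equation}\label{eq:original}
R_T\le R_T^+\le4\beta_{0,T}\sqrt{(T+2)\gamma_{0,T}},\qquad
\mathcal{V}_{i,T}\le4\beta_{i,T}\sqrt{(T+2)\gamma_{i,T}}.
\end{equation}
\end{theorem}

\begin{remark}
Without a normalization of the kernels, \eqref{eq:original} is false. Take $T=N=1$, $\X=[0,1]$, $k_0(x,x')=k_1(x,x')=\kappa xx'$, $f(x)=\sqrt\kappa\,x$, $g_1=0$ and $B_0=B_1=1$. Then $l_{i,1}(x)=-\beta_{i,1}\sqrt\kappa\,x$, so $x_1=1$ and $R_1=\sqrt\kappa$. The bound in \eqref{eq:original} equals $4\beta_{0,1}\sqrt{\frac32\ln(1+\kappa/3)}$, and $\beta_{0,1}$ does not depend on $\kappa$. For large $\kappa$ it therefore fails with probability one.
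\end{remark}

\section{Conclusion}

The regret and violation bounds of \textsf{CONFIG} follow from one orthogonalization, one scalar supermartingale, and optimism. The argument is the same in finite and infinite dimension, and it takes no limits. The two lemmas hold for any adaptive query rule, so they also apply to other kernel bandit methods. We have simplified the proof and have not improved the rate $\gamma_T\sqrt T$.

\appendix

\section{Proof of Lemma~\ref{lem:bessel}}

\begin{proof}
Work in the orthogonal sum $\Hil\oplus\mathbb{R}^t$, with $e_1,\dots,e_t$ the standard basis of $\mathbb{R}^t$. Put
\[
\phi_x=k(x,\cdot),\qquad v_s=\phi_{x_s}+\sqrt\lambda\,e_s,\qquad w=g+\frac1{\sqrt\lambda}\sum_{s=1}^t\xi_se_s.
\]
The reproducing property gives $\ip{w}{\phi_x}=g(x)$, $\ip{w}{v_s}=y_s$ and $\ip{\phi_x}{v_s}=k(x_s,x)$. The Gram matrix of $v_1,\dots,v_s$ is $K_s+\lambda I$. Hence the component of $\phi_x$ orthogonal to $v_1,\dots,v_s$ is
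\[
\psi_s(x)=\phi_x-\sum_{r=1}^s\alpha_rv_r,\qquad\alpha=(K_s+\lambda I)^{-1}k(x_{1:s},x).
\]
Taking its inner products with $\phi_x$ and with $w$, and comparing with \eqref{eq:posterior}, we get
\[
\|\psi_s(x)\|^2=\sigma_s^2(x),\qquad\ip{w}{\psi_s(x)}=g(x)-\mu_s(x),\qquad0\le s\le t.
\]
Since $e_s$ is orthogonal to $\Hil$ and to $v_1,\dots,v_{s-1}$, the Gram--Schmidt process turns $v_s$ into $n_s=\psi_{s-1}(x_s)+\sqrt\lambda\,e_s$, and
\[
\|n_s\|^2=\lambda(1+\rho_s),\qquad\ip{w}{n_s}=\xi_s-a_s.
\]
This process is a unit triangular change of basis, so $\det(K_t+\lambda I)=\prod_{s\le t}\|n_s\|^2$. That proves \eqref{eq:det}.

If $\psi_t(x)=0$, both sides of \eqref{eq:error} vanish. Otherwise, Bessel's inequality for $w$ and the orthogonal vectors $n_1,\dots,n_t,\psi_t(x)$ reads
\[
\sum_{s=1}^t\frac{(\xi_s-a_s)^2}{\lambda(1+\rho_s)}+\frac{(g(x)-\mu_t(x))^2}{\sigma_t^2(x)}\le\|w\|^2=\|g\|^2+\sum_{s=1}^t\frac{\xi_s^2}{\lambda},
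\]
which is \eqref{eq:error}.
\end{proof}

\section{Proof of Lemma~\ref{lem:ratio}}

\begin{proof}
Let $p$ and $q_s$ be the densities of $\mathcal{N}(0,\sigma^2)$ and $\mathcal{N}(a_s,\sigma^2(1+\rho_s))$. Conditioning on $\mathcal{F}_{s-1}$ fixes $a_s$ and $\rho_s$ and leaves the law of $\xi_s$ unchanged. Sub-Gaussianity says that, for every real $z$,
\[
\E\,\frac{p(\xi_s-z)}{p(\xi_s)}=\E\exp\left(\frac{z\xi_s}{\sigma^2}-\frac{z^2}{2\sigma^2}\right)\le1.
\]
By the rule for adding independent Gaussians, $q_s$ is the average of the translates $p(\cdot-z)$ over $z\sim\mathcal{N}(a_s,\sigma^2\rho_s)$, a point mass if $\rho_s=0$. Averaging the last display over $z$ gives $\E[q_s(\xi_s)/p(\xi_s)\mid\mathcal{F}_{s-1}]\le1$.

Thus $M_t=\prod_{s\le t}q_s(\xi_s)/p(\xi_s)$ is a nonnegative supermartingale with $M_0=1$. Ville's inequality~\cite{ville} states that any such process satisfies $\mathbb{P}(\max_{t\le T}M_t\ge e^L)\le e^{-L}$. The lemma follows because, by the formula for the Gaussian density,
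\[
2\sigma^2\ln M_t=D_t-\sigma^2\sum_{s=1}^t\ln(1+\rho_s).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Since $(N+1)e^{-L}=\delta$, the bound of Lem.~\ref{lem:ratio} holds for all of $g_0,\dots,g_N$ with probability at least $1-\delta$. We work on this event. By Lem.~\ref{lem:bessel} and $\lambda\ge1$, for all $0\le i\le N$, $t\in[T]$ and $x\in\X$,
\[
|g_i(x)-\mu_{i,t-1}(x)|\le\sqrt{B_i^2+2\sigma^2(\gamma_{i,t-1}+L)/\lambda}\;\sigma_{i,t-1}(x)\le\beta_{i,t}\sigma_{i,t-1}(x).
\]
Appending a query adds a nonnegative term to the sum in \eqref{eq:det}, so $\gamma_{i,t}$ and $\beta_{i,t}$ are nondecreasing in $t$. Therefore
\begin{equation}\label{eq:sandwich}
0\le g_i(x)-l_{i,t}(x)\le2\beta_{i,T}\sigma_{i,t-1}(x).
\end{equation}

In particular, $l_{i,t}(x^*)\le g_i(x^*)\le0$ for $i\in[N]$. So infeasibility is not declared, and $x^*$ is feasible for every auxiliary problem. The choice of $x_t$ then gives $l_{0,t}(x_t)\le l_{0,t}(x^*)\le f^*$, and $l_{i,t}(x_t)\le0$ for $i\in[N]$. By \eqref{eq:sandwich} at $x_t$,
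\begin{equation}\label{eq:step}
[f(x_t)-f^*]^+\le2\beta_{0,T}\sigma_{0,t-1}(x_t),\qquad[g_i(x_t)]^+\le2\beta_{i,T}\sigma_{i,t-1}(x_t).
\end{equation}

To sum these bounds, fix $0\le i\le N$ and drop the index. For $\rho\ge0$, convexity of $1/u$ gives $\ln(1+\rho)=\int_1^{1+\rho}du/u\ge\rho/(1+\rho/2)$. Since $\sigma_{t-1}^2(x_t)=\lambda\rho_t\le\kappa$, it follows that $\sigma_{t-1}^2(x_t)\le(\lambda+\kappa/2)\ln(1+\rho_t)$. Cauchy--Schwarz and \eqref{eq:det} now yield
\[
\sum_{t=1}^T\sigma_{t-1}(x_t)\le\Bigl(T\sum_{t=1}^T\sigma_{t-1}^2(x_t)\Bigr)^{1/2}\le\sqrt{(2\lambda+\kappa)T\gamma_T}.
\]
Summing \eqref{eq:step} over $t$ proves \eqref{eq:general}.

Finally, let $\lambda=1+2/T$. If $\kappa=0$, the bound is zero. Otherwise $\gamma_T\ge\frac12\ln(1+\kappa/3)>0$, so $\beta_T=\mathcal{O}(\sqrt{\gamma_T})$ and the bound is $\mathcal{O}(\gamma_T\sqrt T)$. If $\kappa\le2$, then $(2\lambda+\kappa)T\le4(T+2)$, which gives \eqref{eq:original}.
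\end{proof}

\end{document}
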